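# A Sharp Depth Transition for GNN-based SAT Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) fail on highly constrained Boolean Satisfiability (SAT) problems. This failure has been attributed to oversquashing, the inability to carry long-range information in node states of fixed size. We determine how much depth and width random $k$-SAT requires, for every $k\ge3$ and all depths up to a constant times $\log N$. There is a single critical clause density. Below it, a weight-tied GNN with finitely many node states, independent of the number $N$ of variables, finds an exact satisfying assignment in $O(\log\log N)$ layers. No network of any width needs asymptotically fewer layers. Above the critical density, every network of depth $c\log N$ violates a linear number of clauses, whatever its width. Compression into fixed-size states therefore does not lower the solvable density in this range of depths. The main step is an entropy argument. It shows that after a slight thinning of the formula, the output of any sufficiently accurate local algorithm whitens almost completely in a number of steps that does not depend on the algorithm.

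## 1 Introduction

Random $k$-SAT is the standard model for the typical-case difficulty of satisfiability, with the clause density $\alpha$ controlling how constrained a formula is. It is also a standard test for GNN-based solvers, which pass messages between variables and clauses and then read off an assignment [18]. These solvers deteriorate as $\alpha$ and $k$ grow [21].

Skenderi [20] proposed a geometric explanation. The Balanced Forman Curvature of a typical edge tends to $2/k-2$ as $\alpha\to\infty$, and negative curvature is associated with oversquashing [1, 22]. He argued that GNNs consequently face two obstacles: the algorithmic hardness of the problem, and a separate difficulty in representing long-range dependencies. This raises two questions. How far must information travel in order to satisfy a random formula? Does passing that information through states of fixed size reduce the densities that can be solved?

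Earlier results do not settle these questions. Depth–width lower bounds [14] and limits on expressivity for SAT [17] use worst-case graphs. The overlap gap property rules out local algorithms, and hence shallow GNNs, at high density [4, 11, 12], but it does not distinguish narrow networks from wide ones. In the positive direction, peeling procedures such as the pure literal rule finish in $O(\log\log N)$ parallel rounds, but only at low density [5, 13]. Coja-Oghlan's algorithm [9] reaches much higher densities by repairing a near-solution of its own construction. Bresler and Huang [4] simulate its first phase locally, which gives an approximate solution.

We answer both questions for depths up to a constant times $\log N$. At every density except one, either depth $\Theta(\log\log N)$ is necessary and sufficient, with finitely many states, or depth $c\log N$ is insufficient at any width, even for approximate solutions. The proof converts an *arbitrary* local algorithm with small error into an exact finite-state solver at a slightly smaller density.

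The conclusion resembles the gap theorems of distributed computing [6, 7]. Those theorems rely on the Lovász local lemma and require an error probability that is exponentially small in the radius of the algorithm. Here the error need only be below a constant, and that constant does not depend on the radius.

## 2 Background

### 2.1 Random $k$-SAT

Fix $k\ge3$. The formula $F(N,\alpha)$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause is a uniform ordered $k$-tuple of distinct variables with independent uniform signs. The *factor graph* joins each clause to its variables, and each edge records the sign and position of its literal. Every node also carries an independent uniform *label* in $[0,1]$, which serves as a random input feature. We write "whp" for "with probability tending to one as $N\to\infty$".

The local limit of the factor graph is a labelled tree $\mathbb T_\alpha$ rooted at a variable. Each variable has $\mathrm{Poisson}(k\alpha)$ child clauses, and each clause has $k-1$ child variables. The *clause-rooted tree* consists of one clause joined to the roots of $k$ independent copies of $\mathbb T_\alpha$.

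### 2.2 Graph Neural Networks

Our lower bounds use the most permissive model of message passing.

**Definition 2.1.** A *rule of radius $r$* is a measurable function that assigns a truth value to a variable from its rooted, labelled ball of radius $r$.

A message-passing network with $r$ layers and no global pooling is such a rule. Its width, precision and weights are arbitrary and may depend on $N$. This includes networks on the literal–clause graph of [18, 20].

Our upper bound uses a very restrictive model.

**Definition 2.2.** A *finite-state solver* has a finite set of node states. The initial state of a node depends on its type and on finitely many bits of its label. Every layer applies the same update. The update reads the node's state and, for each pair (state, edge feature), the number of such neighbors, capped at a constant. A fixed readout maps states to truth values. None of these data depends on $N$.

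With one-hot states and sum aggregation, the update consists of a clipping operation and a lookup table. A finite-state solver is therefore a recurrent ReLU GNN of constant width and precision.

### 2.3 Whitening

Let $\sigma$ be an assignment, not necessarily satisfying. A clause *supports* a variable $v$ if the literal of $v$ is its only true literal. Let $Z_0$ be the set of all variables, and put
$$Z_{t+1}=\{v:\ \text{some clause supports } v \text{ and has all its other variables in } Z_t\}.$$
These sets decrease. This is the *whitening* process [15, 16]. On a tree, a variable outside $Z_t$ can be flipped without violating a new clause, by a rearrangement of depth at most $t$ [19]. Solutions found by practical algorithms have long been observed to whiten [15, 23].

## 3 Depth and Width of GNNs on Random $k$-SAT

**Setting and Notation.** For a rule $f$, let $\mathrm{err}_\alpha(f)$ be the probability that it violates the root of the clause-rooted tree. Define
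$$\mathcal E(\alpha)=\inf_f \mathrm{err}_\alpha(f),\qquad \alpha_{\rm loc}(k)=\sup\{\alpha:\mathcal E(\alpha)=0\},$$
where the infimum runs over rules of all finite radii. This definition asks only for approximate solutions and places no restriction on width.

A rule $f$ for density $\beta$ gives a *thinned rule* $f^{\downarrow}$ for any density $\alpha<\beta$. Each variable uses its label to generate a fresh label and $\mathrm{Poisson}(k(\beta-\alpha))$ extra clauses, with independent copies of $\mathbb T_\beta$ at their other variables. The rule $f$ is then applied to the enlarged graph. We have $\mathrm{err}_\alpha(f^\downarrow)=\mathrm{err}_\beta(f)$, so $\mathcal E$ is nondecreasing.

All proofs are given in the appendix.

**The threshold and the minimum depth.** We first check that the threshold lies at a substantial density.

**Proposition 3.1.** *For every $k\ge3$, $\;2^k/k\le\alpha_{\rm loc}(k)\le 2^k\log2$.*

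The lower bound is a parallel version of the unit clause rule of Chao and Franco [8]. For large $k$, Theorem 2.13 of [4] improves the upper bound to $(\kappa^*+o_k(1))2^k\log k/k$, where $\kappa^*\approx4.911$.

The error of a rule cannot decay arbitrarily fast with its radius. The next statement adapts the round elimination argument of Brandt et al. [3].

**Proposition 3.2.** *For every $\alpha>0$ there is $c>0$ such that every rule $f$ of radius $2t$ satisfies $\mathrm{err}_\alpha(f)\ge c^{(4k)^t}$.*

**From approximate to exact solutions.** Small error does not by itself make an assignment repairable. The radius of a rule may be enormous compared with the distance between its mistakes, and correcting one mistake could require changes throughout that radius. The following theorem removes this obstacle.

**Theorem 3.3 (uniform whitening).** *Let $0<\alpha<\beta$ and $q>0$. There are $\varepsilon_1>0$ and $T\in\mathbb N$, depending only on $k,\alpha,\beta,q$, with the following property. If a rule $f$ of any radius has $\mathrm{err}_\beta(f)\le\varepsilon_1$, then the output of $f^\downarrow$ on $\mathbb T_\alpha$ satisfies $\mathbb P(\mathrm{root}\in Z_T)<q$.*

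The proof reveals the randomness of the rule gradually. Along the way it tracks the mutual information between whitening messages that cross an edge in opposite directions. Two entropy inequalities show that this quantity is either negligible or above a fixed constant. It varies continuously and ends at zero, so it was negligible at the start. That is incompatible with $Z_T$ being large. The combination of a forbidden interval with continuity comes from overlap gap arguments [12].

**Theorem 3.4 (completion).** *For every $\alpha>0$ there is $q>0$, and for every $T$ there is $\varepsilon_2>0$, with the following property. Suppose a rule $g$ has $\mathrm{err}_\alpha(g)<\varepsilon_2$ and $\mathbb P(\mathrm{root}\in Z_T)<q$ on $\mathbb T_\alpha$. Then some finite-state solver whp satisfies $F(N,\alpha)$ after $O(\log\log N)$ layers, and its output does not change afterwards.*

The solver uses constantly many layers to produce an assignment and unset a small group of variables. It then runs the pure literal rule in parallel. Combining these statements gives our main result.

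**Theorem 3.5 (depth transition).** *Let $k\ge3$ and $\alpha>0$. There is $c=c(k,\alpha)>0$ such that the following hold.*

1. *If $\alpha<\alpha_{\rm loc}(k)$, a finite-state solver whp outputs a satisfying assignment of $F(N,\alpha)$ after $O(\log\log N)$ layers.*
2. *Every sequence of rules of radius at most $c\log\log N$ whp fails to satisfy $F(N,\alpha)$.*
3. *If $\alpha>\alpha_{\rm loc}(k)$, then $\mathcal E(\alpha)>0$, and every sequence of rules of radius at most $c\log N$ whp violates at least $\mathcal E(\alpha)M/2$ clauses.*

*Moreover, for each $\beta>\alpha$ there is $\varepsilon_0=\varepsilon_0(k,\alpha,\beta)>0$ such that a single rule $f$ with $\mathrm{err}_\beta(f)<\varepsilon_0$ already implies the conclusion of part 1.*

**Oversquashing and Curvature.** Consider two tasks. The first is to find an approximate solution with unlimited width and depth $c\log N$. The second is to find an exact solution with finitely many states and depth $O(\log\log N)$. By Theorem 3.5, the two tasks have the same critical density. In this range of depths, compression creates no additional hard phase.

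The range of the necessary dependencies does matter. It is of order $\log\log N$ throughout $0<\alpha<\alpha_{\rm loc}$ and at least of order $\log N$ beyond. Curvature has no corresponding transition. A typical edge of the literal–clause graph lies on no 4-cycle, and its literal has degree $d\sim1+\mathrm{Poisson}(k\alpha/2)$. Its Balanced Forman Curvature is $2/d+2/k-2$ when $d\ge2$, and is $0$ otherwise [20]. This law is continuous in $\alpha$. At $\alpha=2^{k-1}/k$ it concentrates at the extreme value $-2$ as $k\to\infty$. Yet for each $k$, a finite-state solver succeeds at this density.

## 4 Conclusions

**Practical Takeaways and Future Work.** Sufficient clause-level accuracy at one density guarantees an exact solver at a slightly smaller density, with one set of weights for all large formulas. The only part of that solver whose running time grows with $N$ is pure literal elimination.

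Our results concern the existence of weights and do not show that training finds them. The number of states may be large, and it depends on $k$ and $\alpha$. We do not determine the value of $\alpha_{\rm loc}$ or the behavior exactly at that density. Networks iterated a linear number of times, as in the experiments of [20], lie outside our lower bounds. Whether they can pass $\alpha_{\rm loc}$ is a natural next question.

**Closing Remarks.** Up to depth $c\log N$, the densities that a GNN can solve are determined by what lies in its receptive field. Below the threshold, finitely many states per node are enough to use that information.

## A Appendix

The appendix has five parts:

1. Appendix A.1 collects facts about sparse random formulas and entropy.
2. Appendix A.2 proves Propositions 3.1 and 3.2.
3. Appendix A.3 proves Theorem 3.3.
4. Appendix A.4 proves Theorem 3.4.
5. Appendix A.5 proves Theorem 3.5.

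### A.1 Preliminaries

We use the standard comparison of breadth-first exploration with a branching process. There is $K=K(k,\alpha)$ such that, for $r\ge1$, the radius-$r$ ball around a given variable or clause is within total variation distance $K^r/N$ of the corresponding tree ball. The size of this ball has second moment at most $K^r$. For fixed $r$, all its moments are bounded in $N$.

Resampling a clause or a label affects only the balls that contain it before or after the change. After enlarging $K$, the Efron–Stein inequality and truncation give the first two facts below. The third follows from the second by Cauchy–Schwarz.

- **(L1)** The sum over nodes of a $[0,1]$-valued function of the radius-$r$ ball has variance at most $K^rN$.
- **(L2)** Fix a function of balls of fixed radius that is bounded by a power of the ball size. Its sum over nodes, divided by $N$, converges in $L^1$ to a constant determined by the tree. We write $\langle\sum\cdots\rangle$ for this *density*. Additional independent marks on the nodes are allowed.
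- **(L3)** Let $W_r(u)$ count the walks of length at most $r$ from $u$. There is a constant $K_r$ such that whp $\sum_{u\in A}W_r(u)\le K_r\sqrt{|A|N}$ for every set $A$ of nodes.

The next lemma is the usual sparsity property of small sets.

**Lemma A.1.** *For every $\theta>0$ there is $\rho(\theta)>0$ such that whp every set of $n\le\rho(\theta) N$ nodes spans at most $(1+\theta)n$ edges. Consequently, each edge in such a set can be divided between its endpoints into two nonnegative shares of sum $1$, so that every node receives at most $1+\theta$ in total.*

*Proof.* The expected number of $n$-node sets with too many edges is at most
$$\binom{N+M}{n}2^{kn}(n/N)^{(1+\theta)n}\le\big(e(1+\alpha)2^k(n/N)^\theta\big)^n .$$
Choose $\rho$ so that the base is at most $1/2$ for $n\le\rho N$. The sum over $1\le n\le\rho N$ then tends to zero by dominated convergence. The edge bound applies to all subsets, so the shares exist by the fractional form of Hall's theorem. ∎

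The following is a form of the star–edge entropy inequality [2]. The proof is that of Csóka, Harangi and Virág [10], with one extra term retained.

**Lemma A.2.** *Let $\omega_1,\dots,\omega_n$ be independent seeds. Let $X_u$ and $X_e$ be finite-valued functions of the seeds, indexed by the nodes and edges of a finite graph. Assume that $X_e$ is a function of $X_u$ for each endpoint $u$ of $e$. Assume also that, for each seed, the edges whose variables depend on it form a forest. Let $\mathcal J$ index seeds each of which is a function of some $X_u$. Then*
$$\sum_eH(X_e)+\sum_{j\in\mathcal J}H(\omega_j)\le\sum_uH(X_u).$$

*Proof.* Put $h_j(X)=I(X;\omega_j\mid\omega_1,\dots,\omega_{j-1})$, so that $H(X)=\sum_jh_j(X)$. This term vanishes if $X$ does not depend on $\omega_j$.

Root each component of the forest of $\omega_j$. If $j\in\mathcal J$, choose a node $u$ that determines $\omega_j$ and make it a root, adding it as an isolated node if necessary. Map each forest edge to its endpoint farther from the root. This map is injective and avoids the roots, and data processing bounds $h_j(X_e)$ by the value at the image of $e$. When $j\in\mathcal J$, the unused node $u$ has $h_j(X_u)=H(\omega_j)$. Sum over $j$. ∎

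### A.2 Proofs of the propositions

**Proof of Proposition 3.1.** If $\alpha>2^k\log2$, a union bound shows that whp every assignment violates a positive fraction of the clauses. Hence $\mathcal E(\alpha)>0$ by (L2).

Now let $b=k\alpha2^{1-k}<2$. Each variable draws a uniform deadline in $\{1,\dots,n\}$. In round $j$, an unset variable checks whether it lies in a clause whose other literals are already false. If so, it is set to satisfy one such clause. Otherwise it is set to true if its deadline is $j$. This is a rule of radius $2n$.

Let $u_j$ be the probability that the root of $\mathbb T_\alpha$ is set by round $j$. While the root is unset, the subtrees at its grandchildren evolve as independent copies of the process. Thus $u_0=0$ and
$$u_j=1-(1-j/n)\exp(-bu_{j-1}^{k-1}).$$
Since $(k-1)(1-u)u^{k-2}\le1/2$ on $[0,1]$,
$$u_{j+1}-u_j\le\frac1n+b(1-u_j)(u_j^{k-1}-u_{j-1}^{k-1})\le\frac1n+\frac b2(u_j-u_{j-1}).$$
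All increments are therefore $O(1/n)$.

In the clause-rooted tree, consider the setting times of the root's $k$ variables when the root clause is removed. With probability $1-O(1/n)$ they differ pairwise by at least two. On this event, the first $k-1$ variables behave in the same way when the clause is present. If they are all false, then in the next round the last variable is unset and has no competing demand, so it satisfies the clause. Hence the error is $O(1/n)$. ∎

**Proof of Proposition 3.2.** Let $f$ have radius $2t\ge2$ and error $p$. Condition on the ball of radius $2t-1$ around a clause. The outputs at its $k$ variables are then independent, because they depend on disjoint unrevealed parts of the tree. Let $\pi_1,\dots,\pi_k$ be the conditional probabilities that its literals are false.

Let the clause *request* the literal with the smallest $\pi_j$, breaking ties by position. Since $p=\mathbb E\prod_j\pi_j$, the rule $f$ denies the request with probability $\mathbb E\min_j\pi_j\le p^{1/k}$. There are $\alpha$ clauses per variable. A variable therefore receives requests of both signs with probability at most $\alpha p^{1/k}$.

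Given the ball of radius $2t-2$ around a variable, the events that it receives a positive request and a negative request are independent. For $t\ge2$ they depend on disjoint unrevealed parts. For $t=1$ independence follows from Poisson splitting. Let $P^+$ and $P^-$ be their conditional probabilities, so that $\mathbb EP^+P^-\le\alpha p^{1/k}$.

Define a rule $f'$ of radius $2t-2$ that chooses the sign with the larger probability. It denies some request at the variable with probability $\mathbb E\min(P^+,P^-)\le(\alpha p^{1/k})^{1/2}$. Every violated clause has a denied request, so Cauchy–Schwarz gives
$$\alpha\,\mathrm{err}_\alpha(f')\le(\mathbb E\deg^2)^{1/2}(\alpha p^{1/k})^{1/4}.$$
Thus $\mathrm{err}_\alpha(f')\le Ap^{1/(4k)}$ for some $A=A(k,\alpha)\ge1$. Every rule of radius zero has error $2^{-k}$. Iterating $t$ times gives $2^{-k}\le A^2p^{(4k)^{-t}}$. ∎

### A.3 Uniform whitening

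#### A.3.1 An inequality at a single node

Suppose each edge $e$ at a node carries two random bits $a_e$ and $b_e$. We think of $a_e$ as sent by the clause and $b_e$ as sent by the variable.

- A variable node is *exact* if no two edges of opposite signs both have $a=1$, and each $b_e$ is the OR of the $a$-bits on the edges of sign opposite to $e$.
- A clause node is *exact* if its $b$-bits are never all $1$, and each $a_e$ is the AND of the other $b$-bits.

In both cases $a_eb_e=0$. Write $x_e=\mathbb P(a_e=1)$ and $y_e=\mathbb P(b_e=1)$. Then $i_e:=I(a_e;b_e)$ equals $i(x_e,y_e)$, where
$$i(x,y)=\int_0^x\!\!\int_0^y\frac{du\,dv}{1-u-v}.$$
This function is continuous on the triangle $x,y\ge0$, $x+y\le1$. It is nondecreasing and convex in each argument. It satisfies $i\ge xy$, and $i\le2xy$ when $x+y\le1/2$.

The *total correlation* of a family of random variables is the sum of their entropies minus their joint entropy. Let $D_u$ be the total correlation of the bits entering $u$. These are the $a$-bits at a variable and the $b$-bits at a clause.

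Given $\theta>0$ and $\Delta\ge1$, put $\Lambda=\Delta/\theta$. Let $w(x,y)$ be $\frac12+\frac1\Lambda\log\frac xy$ clipped to $[0,1]$, with $w=1/2$ if $xy=0$. Then $w(x,y)+w(y,x)=1$. For an edge $e$ joining a clause $C$ and a variable $v$, set
$$w_{C,e}=w(x_e,y_e),\qquad w_{v,e}=w(y_e,x_e).$$

**Lemma A.3.** *There is $c_0=c_0(k,\theta,\Delta)>0$ such that every exact node $u$ satisfies:*

1. *$i_e\le D_u$ for each edge $e$ at $u$;*
2. *$\sum_ew_{u,e}\,i_e\le(1+\theta)D_u$, provided $u$ is a variable of degree at most $\Delta$ or a clause with $\sum_ei_e<c_0$.*

*Proof.* The outgoing bit on an edge is a function of the other incoming bits. This gives part 1.

*Variables.* Let $A^+$ and $A^-$ be the vectors of $a$-bits on the positive and negative edges. Let $O^\pm$ be their ORs, and put $P^\pm=\mathbb P(O^\pm=1)$. Then
$$\sum_{e\text{ positive}}i_e=\sum_{e\text{ positive}}I(a_e;O^-)\le\sum_{e\text{ positive}}H(a_e)-H(A^+\mid A^-)\le D_u .$$
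Also $i(P^+,P^-)=I(O^+;O^-)\le D_u$.

Consider a positive edge with $i_e>0$. Convexity gives $i_e\le(x_e/P^+)D_u$, and
$$w_{u,e}\le w(P^-,P^+)+\Lambda^{-1}\log(P^+/x_e).$$
Since $z\log(1/z)\le1$, it follows that $w_{u,e}i_e\le w(P^-,P^+)i_e+D_u/\Lambda$. Negative edges satisfy the symmetric bounds, with $w(P^+,P^-)$. The total is at most $D_u+\Delta D_u/\Lambda=(1+\theta)D_u$.

*Clauses.* For distinct edges $e,e'$ we have $x_e\le y_{e'}$. Let $E'$ be the set of edges with $w_{u,e}i_e>0$. Any two of them satisfy
$$w_{u,e}+w_{u,e'}\le w(y_{e'},y_e)+w(y_e,y_{e'})=1.$$
If $|E'|\le2$, part 1 finishes the proof.

Suppose $|E'|\ge3$. Put $Q=\exp(\Lambda/2)$ and $y=\max_{E'}y_e$. Every $e\in E'$ has $x_e>y_e/Q$. Together with $x_e\le y_{e'}$, this gives
$$y/Q\le y_e\le y,\qquad y/Q^2\le x_e\le y\qquad(e\in E').$$
Set $c_0=1/(64k^2Q^7)$. Since $y^2/Q^3\le i_e<c_0$, we have $y\le1/(8kQ^2)$.

Take distinct $e,e',e''\in E'$. Then $z:=\mathbb P(b_e=b_{e'}=1)\ge x_{e''}\ge y/Q^2\ge8ky^2$. Under the product of the marginals, the same event has probability at most $y^2$. Hence
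$$D_u\ge I(b_e;b_{e'})\ge z\log(z/y^2)-z\ge z\ge8ky^2\ge\sum_{e\in E'}i_e .\qquad∎$$

#### A.3.2 Proof of Theorem 3.3

We work in $F(N,\beta)$. Put
$$p=\sqrt{\alpha/\beta},\quad \delta=(1-p)/2,\quad\theta=\delta/(4k),\quad\ell=\lceil1/\theta\rceil .$$
Choose $\Delta$ large, take $c_0$ from Lemma A.3, and then choose $\gamma>0$ small, so that
$$K_\ell\sqrt{k\beta/\Delta+2\gamma/c_0}\le\rho(\theta).\tag{1}$$
None of these constants depends on $f$.

Let $T_0$ be a large integer. The letter $\eta$ denotes a nonnegative quantity that may change from line to line. It tends to zero as $T_0\to\infty$ and $\varepsilon_1\to0$, *uniformly in $f$ and in the parameter $s$ below*. All densities are limits as $N\to\infty$ with $f$ fixed.

**Step 1: Messages.** Let $\sigma$ be the output of $f$ on the whole formula. Independently declare each clause *kept*, *test* or *hidden*, with probabilities $p,\delta,\delta$. Compute the sets $Z_t$ using kept clauses only. Since they decrease, we can fix $t<T_0$ such that $Z_t\setminus Z_{t+1}$ has density at most $1/T_0$.

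Put $Y_v=\sigma_v$ if $v\in Z_t$, and $Y_v=*$ otherwise. For an edge $e=(v,C)$, define two bits:

- $b_e=1$ if $v\in Z_t$ and its literal in $C$ is false;
- $a_e=1$ if $C$ is kept, supports $v$, and has all its other variables in $Z_t$.

We need the following observation.

> **(∗)** If the ball of radius $2t+3$ around $C$ is a tree, then the bits $b_e$ at $C$ do not depend on the class of $C$.

Indeed, membership of $v$ in $Z_t$ is certified by a tree of supporting clauses. A variable that is false in a clause is not supported by it. So if $v$ is false in $C$, the certificate starts away from $C$ and never backtracks.

The *seeds* are the node labels and the sign vectors $\omega_C$ of the hidden clauses. Reveal each seed independently with probability $s\in[0,1]$. Let $\mathcal I_s$ consist of the unsigned graph, the classes, the signs of non-hidden clauses, the set of revealed seeds, and their values. Entropies and probabilities inside densities are conditional on the realized value of $\mathcal I_s$. Given $\mathcal I_s$, the remaining seeds are independent. The conditional quantities below are functions of balls of bounded radius, so (L2) applies to them.

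For a variable $v$, let $D_v$ be the total correlation of the $a$-bits on its kept edges. For a kept or test clause $C$, let $D_C$ be the total correlation of its $b$-bits. Write $Y_C=(Y_v)_{v\in C}$, and define
$$\Phi(s)=\Big\langle\sum_{e\text{ kept}}i_e\Big\rangle,\quad D(s)=\Big\langle\sum_vD_v+\sum_{C\text{ kept}}D_C\Big\rangle,\quad J(s)=\Big\langle\sum_{C\text{ hidden}}I(Y_C;\omega_C)\Big\rangle .$$
Given an unsigned ball and its classes, the expectation of $i_e$ is a polynomial in $s$ with values in $[0,\log 2]$. Hence $\Phi$ is continuous. Also $\Phi(1)=0$, because all seeds are then revealed.

**Step 2: The nodes are nearly exact.** Let $\pi_v$ be the conditional probability that $v\in Z_t\setminus Z_{t+1}$. Let $\pi_C$ be the conditional probability that $C$ is violated. Their limiting averages are at most $1/T_0$ and $\varepsilon_1$.

Consider only kept edges. At a variable, replace each $b_e$ by the OR of the opposite $a$-bits. At a clause, set all $b$-bits to zero when the clause is violated. Each replacement makes the node $u$ exact and changes its bits with probability at most $\pi_u$. At a variable it leaves $D_v$ unchanged. At a clause it does not increase any $i_e$.

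The functions $i$ and $w\,i$ are uniformly continuous, as is the total correlation of $k$ bits. Both parts of Lemma A.3 therefore hold for the original bits, up to an additive error $\mu(\pi_u)$. Here $\mu$ is a concave modulus of continuity depending only on $k,\theta,\Delta$. By Jensen's inequality, these errors have density at most $\eta$.

**Step 3: An upper bound on $D$.** Apply Lemma A.2, conditionally on $\mathcal I_s$, to the following variables.

| Object | Variable |
|---|---|
| variable node $v$ | $Y_v$ and the $a$-bits on its kept edges |
| kept edge $e$ | $(a_e,b_e)$ |
| test edge $e$ | $b_e$ |
| hidden edge $(v,C)$ | $Y_v$ |
| kept or test clause | the variables on its $k$ edges |
| hidden clause $C$ | $(Y_C,\omega_C)$ |

Take $\mathcal J$ to be the unrevealed sign vectors. Each seed affects only edges within a bounded distance. The forest condition therefore holds after deleting the edges on cycles of bounded length. This deletion costs $o(N)$ in expected entropy.

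Outside the event $v\in Z_t\setminus Z_{t+1}$, the $a$-bits determine $Y_v$. At a satisfied kept clause, the $b$-bits determine the $a$-bits. By Fano's and Jensen's inequalities, the identities
$$H(X_v)=\sum_{e\ni v,\ \rm kept}H(a_e)-D_v,\qquad H(X_C)=\sum_{e\ni C}H(b_e)-D_C\quad(C\text{ kept})$$
hold up to errors of density at most $\eta$. On a kept edge, $H(X_e)=H(a_e)+H(b_e)-i_e$. At a test clause, $H(X_C)-\sum_{e\ni C}H(X_e)=-D_C$. At a hidden clause,
$$H(X_C)-H(\omega_C)-\sum_{v\in C}H(Y_v)\le-I(Y_C;\omega_C).$$
The single-bit entropies cancel in Lemma A.2, leaving
$$D(s)+J(s)+\Big\langle\sum_{C\text{ test}}D_C\Big\rangle\le\Phi(s)+\eta .$$
By (∗), the density in this display equals $(\delta/p)\langle\sum_{C\text{ kept}}D_C\rangle$. By part 1 of Lemma A.3, it is at least $(\delta/k)\Phi(s)-\eta$. Therefore
$$D(s)+J(s)\le(1-4\theta)\Phi(s)+\eta.\tag{2}$$

**Step 4: A lower bound on $D$.** We claim that
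$$\Phi(s)\le\gamma\quad\Longrightarrow\quad(1-\theta)\Phi(s)\le(1+\theta)D(s)+\eta.\tag{3}$$
Let $U$ consist of the variables of degree above $\Delta$ and the kept clauses with $\sum_ei_e\ge c_0$. If $\Phi(s)\le\gamma$, then whp $|U|\le(k\beta/\Delta+2\gamma/c_0)N$. By (1) and (L3), the $\ell$-neighborhood of $U$ has at most $\rho(\theta)N$ nodes. Let $o_{u,e}$ be the shares that Lemma A.1 provides on this neighborhood.

We interpolate between these shares and the weights of Lemma A.3. Put
$$\chi(u)=\max\{0,\,1-\mathrm{dist}(u,U)/\ell\},\qquad \lambda_{u,e}=\chi(u)\,o_{u,e}+(1-\chi(u))\,w_{u,e}.$$
The share $o_{u,e}$ is defined whenever $\chi(u)>0$, and part 2 of Lemma A.3 applies whenever $\chi(u)<1$. Using part 1 for the shares and part 2 for the weights, every variable and kept clause satisfies
$$\sum_{e\ni u,\ \rm kept}\lambda_{u,e}\,i_e\le(1+\theta)\big(D_u+\mu(\pi_u)\big).$$
The values of $\chi$ at adjacent nodes differ by at most $1/\ell$. Hence the two coefficients $\lambda$ of any edge sum to at least $1-1/\ell\ge1-\theta$. Summing over nodes proves (3).

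**Step 5: Continuity.** Since $(1+\theta)(1-4\theta)\le1-3\theta$, statements (2) and (3) show that $\Phi(s)\le\gamma$ implies $\Phi(s)\le\eta$. Take $T_0$ large and $\varepsilon_1$ small enough that this $\eta$ is below $\gamma$. Then $\Phi$ takes no value in $(\eta,\gamma]$. It is continuous and $\Phi(1)=0$, so $\Phi(0)\le\eta$. By (2),
$$J(0)\le\eta.\tag{4}$$

**Step 6: Few variables have two active supports.** Given $\mathcal I_0$, the sign vector of a hidden clause $C$ is uniform. Consider the event that all variables of $C$ lie in $Z_t$ and all its literals are false. Its probability is at most $\pi_C$. Under the product of the laws of $Y_C$ and $\omega_C$, its probability is $2^{-k}\,\mathbb P(C\subseteq Z_t)$. Pinsker's inequality gives
$$\mathbb P(C\subseteq Z_t)\le2^k\Big(\pi_C+\sqrt{I(Y_C;\omega_C)/2}\Big).$$
By (4), the hidden clauses contained in $Z_t$ have density at most $\eta$.

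Call a clause *full* if all its variables lie in the set $Z_t$ computed without that clause. Being full is independent of the clause's class. So the full kept clauses also have density at most $\eta$.

Call $C$ an *active support* of $v$ if $a_{(v,C)}=1$. Suppose $v$ has two active supports and no short cycle nearby. Then each of them is full. Its other variables are covered by (∗), and $v$ is certified by the second support. Thus the variables with two active supports have density at most $\eta$.

**Step 7: A second thinning.** Retain each kept clause independently with probability $p$. Let $Z'_j\subseteq Z_j$ be the whitening sets of the retained clauses. Since $p^2\beta=\alpha$, the retained formula and $\sigma$ have as their local limit $\mathbb T_\alpha$ with the output of $f^\downarrow$.

Fix $n$ with $p^n<q/2$. From a variable $v\in Z'_{t+n}$ we can take $n$ steps, each passing through a retained active support to its first other variable. Suppose that the ball of radius $2n$ around $v$ is a tree in which no variable has two active supports. Then this path is determined before the second thinning, and its $n$ distinct clauses are all retained with probability $p^n$.

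By Step 6 and (L3), the density of $Z'_{t+n}$ is at most $p^n+K_{2n}\sqrt\eta$. This is less than $q$ for suitable $T_0$ and $\varepsilon_1$. Take $T=T_0+n$. ∎

### A.4 Proof of Theorem 3.4

Choose $q>0$ with $q+K_1\sqrt q\le\rho(1/100)$. Given $T$, put $L=T+7$.

#### A.4.1 A finite-state initial assignment

We can approximate $g$ in probability by a rule that reads finitely many bits of each label and is constant on balls containing a degree above some bound. Both hypotheses on $g$ are strict inequalities for local events, so they persist under a sufficiently close approximation.

A finite-state network evaluates the approximating rule on the ball in the universal cover. Each variable collects the capped multiset of its incoming messages. Each clause keeps one record per position and removes its own previous message from that multiset. The result agrees with the rule wherever the ball is a tree.

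Call the resulting assignment $\sigma$, and put $B=Z_T$. By (L2), whp $|B|\le qN$ and $\sigma$ violates at most $\varepsilon_2M$ clauses.

#### A.4.2 Repair trees

A *repair tree at $v$* is a finite rooted tree whose nodes are labelled by variables and clauses, with repetitions allowed. Its root is labelled $v$, and it satisfies three conditions.

- The children of a variable node are all the clauses that support it.
- The children of a clause node are one or two of its other variables.
- No downward path contains $L$ consecutive clause nodes that each have one child.

Let $\mathrm{size}(v)$ be the smallest number of variable nodes in a repair tree at $v$.

**Lemma A.4.** *There is $K'$, and for every $\xi>0$ there is $a>0$, such that whp $\sum_v\mathrm{size}(v)\le K'N$ and*
$$\sum_{v\in A}\mathrm{size}(v)\le\xi N\qquad\text{whenever }|A|\le aN .$$
*The constant $K'$ depends only on $k,\alpha,T$, and $a$ depends only on these and $\xi$.*

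*Proof.* By the definition of whitening, a variable outside $B$ has a repair tree with fewer than $T$ levels of clauses.

Call a clause *inner* if all its variables are in $B$. By (L3) and the choice of $q$, Lemma A.1 applies to $B$ together with the inner clauses, with $\theta=1/100$. Write $o(u,C)$ for the share of the edge $(u,C)$ that goes to the variable $u$.

For each root in $B$, grow a random tree as follows. At a clause that is not inner, choose a child outside $B$ and attach its shallow repair tree. At an inner clause $C$ supporting $v$, put $y=1-o(v,C)$. Take the first two variables of $C$ other than $v$ as candidates. Depth is counted in levels of clauses.

- If $y\ge1/3$, call $C$ *open*. The shares of $C$ sum to at most $1+\theta$, so each candidate $u$ has $o(u,C)\ge y-\theta$. At depths congruent to $0$ or $1$ modulo $6$, choose both candidates. At other depths, choose one uniformly.
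- If $y<1/3$, some candidate $u$ has $o(u,C)\ge(1-\theta)/2$. Choose that candidate.

In the second case, any inner clause $C'$ supporting $u$ differs from $C$, because $u$ is false in $C$. Hence $o(u,C')\le1+\theta-(1-\theta)/2<2/3$, and $C'$ is open. So one of any two consecutive inner clauses is open, and one of any seven has two children. A run of one-child clauses therefore has length at most $6+T<L$.

Let $n_j(u,C)$ be the expected number of nodes labelled $u$, at depth $j$ and with parent $C$, that are reached through inner clauses only. This count is summed over all roots in $B$. We claim that
$$n_j(u,C)\le c_j\,o(u,C),\qquad c_j=O(2^{-j/6}).$$
A clause supports at most one variable, and every chosen child has share at least $1/4$. So we may take $c_1=4$.

Suppose $C$ supports $v$. A node labelled $v$ never has parent $C$. The expected number of these nodes labelled $v$ at depth $j$ is therefore at most
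$$c_j\sum_{C'\ne C}o(v,C')\le c_j(y+\theta).$$
If $C$ is open and one child is chosen, this gives the claim at depth $j+1$ with growth factor
$$\frac{y+\theta}{2(y-\theta)}<0.7 .$$
If $C$ is not open, the factor is at most $\frac{1/3+\theta}{(1-\theta)/2}<0.7$. Choosing both children at most doubles the factor. Over six levels the product is at most $4\cdot0.7^6<1/2$, which proves the claim. In particular, the trees are almost surely finite.

The nodes of a tree correspond to distinct walks from its root. Each variable node is within $T$ levels of its last ancestor reached through inner clauses only. Splitting according to whether that ancestor has depth at most $j$ gives
$$\sum_{v\in A}\mathrm{size}(v)\le\sum_{v\in A}W_{2(j+T)}(v)+O(2^{-j/6})\sum_uW_{2T}(u).$$
Both assertions follow from (L3). For the second, choose $j$ large and then $a$ small. ∎

#### A.4.3 The reduced formula

Put $\ell=4L$ and $\theta'=1/(12(\ell+1))$. Choose $\xi$ with $\xi+K_1\sqrt\xi\le\rho(\theta')$, and take $a$ from Lemma A.4.

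Call a variable *heavy* if its size exceeds a constant $S\ge1$, and *light* otherwise. Let $A_0$ consist of the variables that lie in a violated clause or in a clause supporting a heavy variable. Whp
$$|A_0|\le\big(k\alpha\varepsilon_2+K_2\sqrt{K'/S}\big)N.$$
Choose $S$ and $\varepsilon_2$ so that this is at most $aN$. These choices depend only on $k,\alpha,T$.

For each light $v\in A_0$, *mark* a smallest repair tree at $v$. Let $R$ consist of $A_0$ and all variables in marked trees. Then whp $|R|\le\xi N$.

The set $R$ can be computed with finitely many states in constantly many layers. Let $m_j(v)$ be the smallest size of a repair tree at $v$ when $j$ one-child clauses immediately precede it. Then $m_L=\infty$, and for $j<L$,
$$m_j(v)=1+\sum_{C\text{ supports }v}\min\Big\{\min_u m_{j+1}(u),\ \min_{u\ne u'}\big(m_0(u)+m_0(u')\big)\Big\},$$
where $u,u'$ range over the other variables of $C$. Start from $\infty$ and iterate $S$ times, replacing values above $S$ by $\infty$. This computes all values that are at most $S$. Marks are then passed down the minimizing choices, with ties broken by position.

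Fix the variables outside $R$ according to $\sigma$. Delete the clauses they satisfy and the literals they falsify. Call the result the *reduced formula*, and let $\Gamma$ be its factor graph. Whp $\Gamma$ has at most $\rho(\theta')N$ nodes.

**Lemma A.5.** *Every reduced clause has at least two literals. Suppose $C_1,\dots,C_n$ are reduced 2-clauses, $C_j$ has variables $u_{j-1},u_j$, and $u_j$ has opposite signs in $C_j$ and $C_{j+1}$ for $j<n$. Then $n<2L$.*

*Proof.* A clause violated by $\sigma$ retains all $k\ge3$ literals. Any other reduced clause has all its $\sigma$-true literals in $R$. If it has only one, it supports some $v\in R$. When $v$ is heavy, the whole clause lies in $A_0$. When $v$ is light, it occurs in a marked tree, and that tree contains a second variable of the clause.

Record the $\sigma$-values of the literals of $u_{j-1}$ and $u_j$ in $C_j$ as TF, TT or FT. After a pair ending in T, the next pair must be FT. The sequence therefore consists of a run of TF, at most one TT, and a run of FT.

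In the TF run, $C_j$ supports $u_{j-1}$, and $u_j$ is its only other variable in $R$. If the run is nonempty, $u_0$ is light and occurs in a marked tree. The run then follows one-child clauses of that tree, so it has fewer than $L$ clauses. The same argument applies to the FT run read backwards. ∎

#### A.4.4 The pure literal phase

In each round, every variable whose remaining occurrences all have the same sign is set to satisfy them, and the satisfied clauses are removed. A variable with no remaining occurrence keeps its value. A round takes constantly many finite-state layers. A bounded counter in the state combines all phases into a single update function. It remains to show that whp no clause survives $O(\log\log N)$ rounds.

An *$h$-tree* in a subgraph $\Gamma'\subseteq\Gamma$ is a rooted tree with a homomorphism into $\Gamma'$, subject to three conditions. All leaves have depth $h$. No downward path consists of $\ell$ nodes that each have exactly one child. The homomorphism is injective on the neighbors of each node.

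A variable that occurs in a clause surviving $n$ rounds is the root of a $(2n+1)$-tree. To build it, take that clause as the child of the root. Give each clause its other variables as children. Give each such variable, as its child, a clause in which it has the opposite sign and which survived one round fewer. Lemma A.5 gives the condition on paths, since $\ell=4L$.

**Geometric decay.** Consider nodes of such trees, of any depth, that are at distance at least $h$ above the leaves and lie at or below a node with at least two children. Let $V_h\subseteq\Gamma'$ be the set of their images. These sets decrease in $h$, and the root of an $(h+\ell)$-tree is within distance $\ell$ of $V_h$.

Put $n=|V_h|$ and $d=n-|V_{h+\ell+1}|$. In the graph induced on $V_h$, each node of $V_{h+\ell+1}$ has degree at least two. It is also joined to a node of degree at least three by a non-backtracking walk of length at most $\ell$. Lemma A.1 gives $\sum(\deg-2)\le2\theta'n$, and at most $d$ nodes have degree below two. So the degrees that are at least three sum to at most $6(\theta'n+d)$. Following paths of degree-two nodes out of these nodes gives
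$$n-d\le6(\ell+1)(\theta'n+d).$$
Thus $d\ge n/(12\ell+14)$. There are therefore constants $c,C>0$ such that, whp and simultaneously for all $\Gamma'\subseteq\Gamma$ and all $h$,
$$|V_h|\le Ce^{-ch}|\Gamma'|,\tag{5}$$
where $|\Gamma'|$ is the number of nodes.

**Doubly exponential decay.** The construction of $\Gamma$ is local, so it also defines a subgraph of $\mathbb T_\alpha$. Let $r'$ be an even integer larger than the radius of this construction. Let $E_h$ be the event that some node at depth $r'$ is the root of an $h$-tree in $\Gamma$ consisting of its descendants. Put $p_h=\mathbb P(E_h)$, which is nonincreasing in $h$. By (5), (L2) and (L3), $p_h\to0$.

Put $m=r'+\ell$. A tree witnessing $E_{h+m}$ branches within its first $\ell$ levels. It therefore contains two distinct variables at depth $m$ in $\mathbb T_\alpha$. The event $E_h$ holds in the descendant tree of each of them, because the construction at distance at least $r'$ below a variable depends only on that variable's descendant tree.

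Given the number $G_m$ of variables at depth $m$, their descendant trees are independent copies of $\mathbb T_\alpha$. Hence
$$p_{h+m}\le\mathbb E[G_m^2]\,p_h^2 .$$
Once $\mathbb E[G_m^2]\,p_h\le1/2$, this recursion gives $p_h\le\exp(-e^{c'h})$ for some $c'>0$ and all large $h$.

**Removing the last clauses.** Take $n_1=O(\log\log N)$ with $p_{2n_1+1-r'}\le1/N$. By the tree coupling, the expected number of variables that occur in a clause after $n_1$ rounds is at most
$$Np_{2n_1+1-r'}+K^{2n_1+1+r'}=(\log N)^{O(1)}.$$
By Markov's inequality, whp only $(\log N)^{O(1)}$ such variables remain. Each remaining clause has at least two edges, so Lemma A.1 gives the same bound for the number of clauses.

Apply (5) to the graph $\Gamma'$ of the remaining formula. It contains no $h$-tree for some $h=O(\log\log N)$. Hence no clause survives a further $O(\log\log N)$ rounds. The assignment then satisfies the original formula and never changes again. ∎

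### A.5 Proof of Theorem 3.5

Fix $\beta>\alpha$. Take $q$ from Theorem 3.4, then $T$ and $\varepsilon_1$ from Theorem 3.3, and then $\varepsilon_2$ from Theorem 3.4. Put $\varepsilon_0=\min(\varepsilon_1,\varepsilon_2)$. If $\mathrm{err}_\beta(f)<\varepsilon_0$, the rule $f^\downarrow$ satisfies both hypotheses of Theorem 3.4. This proves the final assertion. Part 1 follows by choosing $\beta>\alpha$ with $\mathcal E(\beta)=0$.

For parts 2 and 3, let $f$ have radius $r\le c\log N$. Take $c$ small enough that $K^{r+1}\le\sqrt N$ for large $N$. By the tree coupling and (L1), the number of violated clauses has mean at least $M(\mathrm{err}_\alpha(f)-N^{-1/2})$ and variance at most $N^{3/2}$.

If $\alpha>\alpha_{\rm loc}$, then $\mathrm{err}_\alpha(f)\ge\mathcal E(\alpha)>0$, and Chebyshev's inequality gives part 3. If $r\le c\log\log N$ and $c$ is small enough, Proposition 3.2 gives $\mathrm{err}_\alpha(f)\ge\exp(-O(\sqrt{\log N}))$. The mean is then $N^{1-o(1)}$, and Chebyshev's inequality gives part 2. ∎
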